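# Zeroth-order Optimization via Variance Reduction: the Optimal Dimension Factor in the Maximum Norm is $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free methods are applied to black-box models of very high dimension $d$, yet their guarantees for general smooth non-convex functions carry a factor $d$. Liu, Cheng, Hsieh and Tao asked whether variance reduction over Gaussian search directions can make this factor sublinear. For the Euclidean norm of the gradient, the answer is now known to be no. We show that the answer is yes when the goal is to make every partial derivative small, and we determine the exponent.

Let $f$ be $L$-smooth with initial gap $\Delta$, and put $T=L\Delta/\varepsilon^2$. With no sparsity or low-rank assumption, our method finds $x$ with $\|\nabla f(x)\|_\infty\le\varepsilon$ from $\tilde O(\min\{d^{1/4}T,\,T^{3/2}\})$ function values. Every randomized algorithm needs $\tilde\Omega(\min\{d,\,d^{1/4}T,\,T^{3/2}\})$ exact values, so the method is optimal up to logarithms whenever its cost is at most $d$. The upper bound extends to arbitrary norms and to stochastic objectives. In the maximum norm, the cost of sample variance is added to the cost of the dimension instead of multiplying it.

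## 1 Introduction

Derivative-free optimization is used when a model can be evaluated but its gradient is unavailable or too expensive. Black-box attacks on neural networks [1] and fine-tuning with forward passes [2] are two examples. In both, even one finite-difference gradient can be unaffordable. We consider

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi F(x,\xi),\tag{1.1}$$

where each $F(\cdot,\xi)$ is smooth and possibly non-convex. A finite sum corresponds to $\xi$ uniform on $n$ samples, and $n=1$ is the deterministic problem. The standard tool is the Gaussian estimator

$$G_\mu(x,\xi,u)=\frac{F(x+\mu u,\xi)-F(x,\xi)}{\mu}\,u,\qquad u\sim N(0,I).\tag{1.2}$$

With it, the method RGF of Nesterov and Spokoiny [3] reaches $\|\nabla f(x)\|_2\le\varepsilon$ in $O(d/\varepsilon^2)$ evaluations when $n=1$. The method RSG of Ghadimi and Lan [4] needs $O(d/\varepsilon^4)$ in the stochastic case.

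Liu, Cheng, Hsieh and Tao [5] attributed the factor $d$ to the variance of the direction $u$. They proposed to reduce variance over directions and samples together, and stated a complexity of $O(d^{2/3}/\varepsilon^2)$ for $n=1$. That bound cannot hold in the Euclidean norm. Xia and Yuan [6] prove that $\Omega(dT)$ exact values are necessary when $T=L\Delta/\varepsilon^2$ exceeds a constant and $d\gtrsim T\log T$.

This does not settle the question for the criterion

$$\|\nabla f(x)\|_\infty=\max_j|\partial_jf(x)|\le\varepsilon.\tag{1.3}$$

Criterion (1.3) says that no single variable offers a slope larger than $\varepsilon$. It is, for example, the gradient stopping test of L-BFGS-B [7]. For general smooth functions we know of no published bound for (1.3) better than the Euclidean one. Can variance reduction over directions lower the factor $d$ here, and how far?

Our contributions are as follows.

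- We give a variance-reduced method whose dimension factor for (1.3) is $d^{1/4}$. It also has a bound $\tilde O(\varepsilon^{-3})$ in which $d$ appears only through $\log d$. Its new ingredient is a temporary shift of the iterate along the estimated change of the gradient.
- We prove a matching lower bound for all adaptive randomized algorithms with exact function values. It covers the whole range in which fewer than $d$ evaluations suffice.
- We extend the upper bound to stochastic objectives, and to any norm through the Gaussian width of its dual ball.

### 1.1 Our results

Let $H$ bound the variance of the sample gradients, and write

$$T=L\Delta/\varepsilon^2,\qquad B=H/\varepsilon^2 .$$

Our method achieves (1.3) with

$$\tilde O\Big(B+T\sqrt B+\min\{d^{1/4}T,\;T^{3/2}\}\Big)$$

evaluations. Table 1 compares this with earlier bounds.

**Table 1.** Number of function evaluations, up to logarithmic factors.

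| Result | Norm | $n=1$ | Stochastic |
|---|---|---|---|
| RGF [3], RSG [4] | Euclidean, hence maximum | $dT$ | $dT(1+B)$ |
| Zeroth-order SPIDER [8, 9] | Euclidean, hence maximum | $dT$ | $d(B+T\sqrt B+T)$ |
| Upper bound, Theorem 3.2 | maximum | $\min\{d^{1/4}T,T^{3/2}\}$ | $B+T\sqrt B+\min\{d^{1/4}T,T^{3/2}\}$ |
| Lower bound, Theorem 3.3 | maximum | $\min\{d,d^{1/4}T,T^{3/2}\}$ | same as for $n=1$ |

**Optimality.** For $n=1$, the randomized complexity of (1.3) is

$$\tilde\Theta(T^{3/2})\ \text{ if } T\le d^{1/2},\qquad \tilde\Theta(d^{1/4}T)\ \text{ if } d^{1/2}\le T\le d^{3/4}.$$

Thus no bound $\tilde O(d^aT)$ holds with $a<1/4$, and no bound $\tilde O(T^b)$ holds with $b<3/2$. Up to logarithms, the problem is cheaper than one finite-difference gradient exactly when $T<d^{3/4}$.

**Other norms.** For a norm of Gaussian width $w$, the dimension factor of our method is $d^{1/4}w^{3/2}$. For the spectral norm of a $\sqrt d\times\sqrt d$ matrix gradient, this is $O(d^{5/8})$. For the Euclidean norm it is $d$, in agreement with [6].

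### 1.2 Other related work

Earlier methods with weak dependence on $d$ assume additional structure. One line of work assumes sparse or compressible gradients [10, 11, 12, 13]. Another bounds the trace of the curvature [2, 14]. We allow dense gradients and Hessians with $d$ eigenvalues of order $L$, and our hard instances have both.

Estimating a fixed vector in the maximum norm from few random linear measurements is classical [15, 16]. The cost is proportional to its squared Euclidean norm, which can be large for a gradient. We therefore measure gradient differences, with a common sample and direction as in [5]. Recursive and nested differences come from SARAH [17], SPIDER [8] and nested SVRG [18], and a binary tree of differences appears in [19]. To our knowledge, the shifts that keep these differences small are new. Their analysis uses the Gaussian rotation argument of Maurey and Pisier [20].

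The lower bound builds on the chains of Carmon et al. [21] and the smooth progress indicator of Arjevani et al. [22]. As in [6], each stage of the chain carries an estimation task. Those constructions produce gradients along dense random directions, so they do not give our bound for (1.3). Our comparison with a signal-free model follows lower bounds for adaptive sensing [23]. Our hidden matrix rows resemble Valiant's light bulb problem [24].

Section 2 gives definitions. Section 3 presents the method and the theorems, and Section 4 concludes. All proofs are in the appendices.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2dT)$. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm.

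**Assumption 2.1.** Each $F(\cdot,\xi)$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le H$ for all $x$. Also $T\ge1$.

An algorithm draws independent samples $\xi$ and evaluates $F(\cdot,\xi)$ exactly. We count evaluations. Our method uses each sample at no more than eight points.

**Definition 2.1.** Let $\mathcal C$ be a symmetric convex body in the Euclidean unit ball. Put

$$\|g\|_{\mathcal C}=\max_{v\in\mathcal C}\langle g,v\rangle,\qquad w=\max\{1,\mathbb E\|u\|_{\mathcal C}\},\quad u\sim N(0,I).$$

Every norm has this form after scaling. We have $\|g\|_{\mathcal C}\le\|g\|$ and $w\le\sqrt d$. For the maximum norm, $\mathcal C$ is the $\ell_1$ ball and $w^2\le2\ln(2d)$.

**Definition 2.2.** The Gaussian smoothing of $h$ is $h^{\sigma}(x)=\mathbb E\,h(x+\sigma u)$.

If $h$ is 1-smooth, then so is $h^\sigma$, and

$$\inf h\le h^\sigma(x)\le h(x)+\sigma^2d/2,\qquad\|\nabla h^\sigma(x)-\nabla h(x)\|\le\sigma\sqrt d.\tag{2.1}$$

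Such a function also satisfies $\|\nabla h(x)\|^2\le2(h(x)-\inf h)$.

## 3 Stochastic zeroth-order optimization via shifted variance reduction

We describe the method in units where $L=\varepsilon=1$, so that $\Delta=T$ and $H=B$.

A *measurement* at $(x,x')$ with sample $\xi$ and precision $\tau$ draws $u\sim N(0,I)$ and $\gamma\sim N(0,1)$, and computes

$$a=\frac{F(x+\mu u,\xi)-F(x,\xi)}\mu-\frac{F(x'+\mu u,\xi)-F(x',\xi)}\mu+\tau\gamma .\tag{3.1}$$

Apart from the added noise $\tau\gamma$, the vector $au$ is the difference of two estimators (1.2). Algorithm 1 averages these vectors and brings the noise to a prescribed level.

> **Algorithm 1.** $\mathrm{Est}(x,x';\tau)$, an estimate of $\nabla f(x)-\nabla f(x')$
>
> 1. Put $v_0=\min\{\|x-x'\|^2,4B\}$.
> 2. Take three measurements with one common sample. Let $p$ be the sum of their squares, and put $m_0=\lceil(p+v_0)/\tau^2\rceil$.
> 3. Take measurements $(a_i,u_i)$ with fresh samples. Stop at the first $m\ge m_0$ with $\sum_{i\le m}a_i^2\le\tau^2m^2$.
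> 4. Draw $u_0\sim N(0,I)$ and return $\frac1m\sum_{i\le m}a_iu_i+\big(\tau^2-m^{-2}\sum_{i\le m}a_i^2\big)^{1/2}u_0$.
>
> The version $\mathrm{Est}(x;\tau)$ estimates $\nabla f(x)$. It omits $x'$ from (3.1) and uses $v_0=B$.

The main method takes $N=2^J$ steps, where $J\ge1$ is minimal with $N\ge T$. Let $K$ be the least power of two with $K\ge\max\{(d/w^2)^{1/4},24J\}$. Set

$$\tau=\frac1{Jw},\qquad\lambda=\frac1{JK},\qquad\lambda_l=(J+1-l)\lambda,\qquad\sigma=\frac\lambda w .\tag{3.2}$$

Put $l_0=\log_2K$ if $K^2\le N$, and $l_0=J$ otherwise.

> **Algorithm 2.** Shifted variance reduction
>
> Call $\mathrm{Run}_J(0,\mathrm{Est}(0;1/w))$. Output one of the $N$ recorded points, chosen uniformly.
>
> $\mathrm{Run}_0(x,g)$: record $x$, choose $v\in\mathcal C$ maximizing $\langle g,v\rangle$, and return $x-v$.
>
> $\mathrm{Run}_l(x_0,g)$ for $l\ge1$: perform the following for $i=1,2$, then return $x_2$.
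>
> 1. If $l>l_0$, set $s_i=\lambda_l\,\mathrm{Est}(x_{i-1},x_0;\sigma/\lambda_l)$. Otherwise set $s_i=0$.
> 2. Set $g_i=g+\mathrm{Est}(x_{i-1}+s_i,x_0;\tau)$.
> 3. Set $x_i=\mathrm{Run}_{l-1}(x_{i-1}+s_i,g_i)-s_i$.

For the maximum norm, $\mathrm{Run}_0$ is a greedy coordinate step. Every shift $s_i$ is undone on return, so in a call at level $l$,

$$x_i-x_{i-1}\in2^{l-1}\mathcal C.\tag{3.3}$$

### 3.1 Convergence analysis

For a call at level $l\ge1$, let $\delta_i=\nabla f(x_i)-\nabla f(x_{i-1})$. Let $S_l$ be the sum of $\mathbb E(\|\delta_1\|^2+\|\delta_2\|^2)$ over all calls at that level. These sums govern the cost of the method. We write $\mu=0$ for the version of (3.1) with exact directional derivatives.

**Theorem 3.1.** Under Assumption 2.1, with $L=\varepsilon=1$ and $\mu=0$, Algorithm 2 satisfies

$$\mathbb E\|\nabla f(x_{\rm out})\|_{\mathcal C}\le C_0,\qquad\sum_{l=1}^JS_l\le CJN\min\{K,\sqrt N\},$$

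where $C_0\ge1$ is an absolute constant.

**Theorem 3.2.** Under Assumption 2.1, a rescaled version of Algorithm 2 with a suitable $\mu>0$ finds $x$ with $\|\nabla f(x)\|_{\mathcal C}\le\varepsilon$ with probability at least $0.9$. Its number of evaluations is at most

$$Cw^2\Big(B+T\sqrt B\,\log^2(2T)+T\min\{(d/w^2)^{1/4},\sqrt T\}\log^4(2T)\Big).$$

The proofs are in Appendix B.

#### 3.1.1 Variance reduction for Gaussian random directions

We explain the exponent informally, ignoring logarithms. Estimating a gradient difference $\delta$ costs about $w^2\|\delta\|^2$. Over $t$ steps the gradient may change by $t$, which would cost $w^2t$ per step. This happens when successive changes $\delta_1,\delta_2$ are positively correlated.

The shifts turn this correlation into progress. The second half of a call runs at a position shifted by about $\lambda\delta_1$. Adding the shift and later removing it changes $f$ by about $-\lambda\langle\delta_1,\delta_2\rangle$. Since $f$ can decrease by only $\Delta$, the total correlation is limited. The squared change over $t$ steps is then about $Kt$ on average, and a step costs $w^2K$.

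The shift is known only up to Gaussian noise of norm $\sigma\sqrt d\approx\sqrt d/(Kw)$. This noise also changes the gradient, so it must be at most about $K$. That gives $K^4=d/w^2$. Its effect on function values is absorbed by analyzing each level with its own Gaussian smoothing of $f$.

#### 3.1.2 Variance reduction for finite sums

Sampling $\xi$ adds $w^2\min\{t^2,B\}$ to the cost of a difference over $t$ steps. This is at most $w^2\sqrt B$ per step. In the maximum norm, the resulting terms $B+T\sqrt B$ are those of first-order SPIDER [8], with only a factor $\log d$. For a small number $n$ of samples, one can instead apply the case $H=0$ to $f$, paying $n$ evaluations per value.

### 3.2 Lower bound

**Theorem 3.3.** Let $T=L\Delta/\varepsilon^2\ge1$. Suppose a randomized algorithm makes at most $Q$ exact evaluations. Suppose that, for every $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, its output satisfies (1.3) with probability at least $1/2$. Then

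$$Q+1\ \ge\ \frac{c\,\min\{d,\ d^{1/4}T,\ T^{3/2}\}}{\log^{32}(2d)} .$$

Queries and outputs are unrestricted. We have not optimized the logarithms.

The hard function, given in Appendix C, is a chain of stages. Each stage hides a sparse descent direction inside a dense Gaussian gradient of norm $G\approx d^{1/4}$. Finding it takes about $G^2$ evaluations. The dense gradient is then replaced by a fresh one, which uses only about $G$ of the gap.

An algorithm could try to stop this replacement by a dense shift, as Algorithm 2 does. A random bilinear term makes every such shift create large partial derivatives on another hidden set. Finding that set takes at least about $\sqrt d\approx G^2$ evaluations.

## 4 Conclusion

Variance reduction over search directions does give sublinear dependence on the dimension for general smooth non-convex functions, once stationarity is measured coordinate by coordinate. The optimal factor is $d^{1/4}$, and the optimal nearly dimension-free rate is $\varepsilon^{-3}$.

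For $T>d^{3/4}$, our results place the complexity between $d$ and $d^{1/4}T$, up to logarithms, without determining it. We also do not prove that the two terms involving $B$ are necessary in the maximum norm.

## Appendix A. Technical lemmas

We use the Sudakov–Fernique inequality [25]. If centered Gaussian processes satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\sup X_v\le\mathbb E\sup Y_v$.

**Lemma A.1.** Let $h$ be 1-smooth. For all $x$ and $R>0$,

$$\mathbb E\sup_{v\in R\mathcal C}\Big\{[h^\sigma(x+v)-h^\sigma(x)]-[h(x+v+\sigma u)-h(x+\sigma u)]\Big\}\le2\sigma Rw .$$

*Proof.* Let $X_v(u)$ be the second bracket, and let $u'$ be an independent copy of $u$. By Jensen's inequality, the left side is at most $\mathbb E\sup_v[X_v(u')-X_v(u)]$. With $u_\theta=u\cos\theta+u'\sin\theta$,

$$X_v(u')-X_v(u)=\sigma\int_0^{\pi/2}\langle\nabla h(x+v+\sigma u_\theta)-\nabla h(x+\sigma u_\theta),\dot u_\theta\rangle\,d\theta .$$

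The vector $\dot u_\theta$ is standard Gaussian and independent of $u_\theta$. Given $u_\theta$, the integrand is a Gaussian process whose increments are dominated by those of $\langle v,\dot u_\theta\rangle$. Its expected supremum is therefore at most $Rw$. ∎

**Lemma A.2.** Let $X\sim N(\bar x,\varsigma^2I)$. A deterministic procedure makes a bounded number of adaptive linear measurements of $X$. Let $\Pi$ be the projection onto their span.

1. Given the measurements, $X$ has mean $\bar x+\Pi(X-\bar x)$ and covariance $\varsigma^2(I-\Pi)$. Each measurement changes this mean by a martingale increment of second moment at most $\varsigma^2$.
2. For fixed $s$, the vector $Y=X+s-\Pi s$ produces the same measurements as $X$. The laws of $Y$ and $X+s$ are within total variation distance $(2\varsigma)^{-1}(\mathbb E\|\Pi s\|^2)^{1/2}$.

*Proof.* Orthonormalize the measurements. When the procedure stops, complete them to a basis by a fixed rule. By rotation invariance, the coordinates of $X-\bar x$ in this adaptive basis are independent $N(0,\varsigma^2)$. This gives part 1.

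Since $\Pi Y=\Pi X$, the vectors $Y$ and $X$ generate the same basis. Any vector is determined by its coordinates in the basis it generates. Given the earlier coordinates, the coordinate of $X+s$ along the next basis vector $U$ is $N(\langle U,\bar x+s\rangle,\varsigma^2)$. The same holds for $Y$, except that $\langle U,s\rangle$ is absent when $U$ is a measured direction.

The chain rule gives $\mathrm{KL}(Y\,\|\,X+s)=\mathbb E\|\Pi s\|^2/(2\varsigma^2)$. Pinsker's inequality finishes the proof. ∎

## Appendix B. Convergence proof

Until the last step we take $L=\varepsilon=1$ and $\mu=0$.

### B.1 Convergence tool

**Lemma B.1.** Let $h$ be the gradient or gradient difference estimated by Algorithm 1. On an enlarged probability space, the output equals $h+\tau u+e$. Conditionally on the past, $u\sim N(0,I)$ and $\mathbb E\|e\|^2\le80\tau^2$. The expected number of evaluations is at most $C(1+(\|h\|^2+v_0)/\tau^2)$.

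We do not claim that $u$ and $e$ are independent.

*Proof.* Let $h_\xi$ be the sample version of $h$. Then $\mathbb Eh_\xi=h$ and $\mathbb E\|h_\xi-h\|^2\le v_0$. A measurement is $a=\langle h_\xi,u\rangle+\tau\gamma$. Put $V=\mathbb Ea^2\le\|h\|^2+v_0+\tau^2$.

For the sample used in step 2, we have $p=(\|h_\xi\|^2+\tau^2)\chi_3^2$ and

$$V\le2(\|h_\xi\|^2+\tau^2)+2\|h_\xi-h\|^2+v_0 .$$

Divide by $p+v_0$ and use $\mathbb E[1/\chi^2_3]=1$. This gives $\mathbb E[V/m_0]\le5\tau^2$.

Let $b_i$ be the unit vector along $h_{\xi_i}$, chosen arbitrarily if $h_{\xi_i}=0$. Put $\theta_i=\langle b_i,u_i\rangle$, draw an independent $\theta_i'\sim N(0,1)$, and set $u_i'=u_i-(\theta_i-\theta_i')b_i$. The $u'_i$ are independent standard Gaussian vectors, independent of $m_0$ and of all the $a_i$. We have

$$a_iu_i=a_iu_i'+Z_i,\qquad Z_i=a_i(\theta_i-\theta_i')b_i .$$

Given $m_0$ and all the $a_i$, the sum of $m^{-1}\sum_{i\le m}a_iu_i'$ and the $u_0$ term has law $N(0,\tau^2I)$. Call this sum $\tau u$. Then $e=m^{-1}\sum_{i\le m}(Z_i-h)$.

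The $Z_i$ are i.i.d. and independent of $m_0$, with $\mathbb EZ_i=h$ and $\mathbb E\|Z_i\|^2=4\mathbb E\|h_\xi\|^2+2\tau^2\le4V$. Sample means form a reverse martingale. Doob's inequality over all sample sizes at least $m_0$ gives $\mathbb E[\|e\|^2\mid m_0]\le16V/m_0$. Hence $\mathbb E\|e\|^2\le80\tau^2$.

For the cost, let $m'$ be $m$ truncated at any fixed positive integer. The stopping rule gives $(m'-1)^2\le m_0^2+\tau^{-2}\sum_{i\le m'}a_i^2$. By Wald's identity and Jensen's inequality, $t=\mathbb E[m'\mid m_0]$ satisfies $(t-1)^2\le m_0^2+tV/\tau^2$. So $t\le m_0+V/\tau^2+2$. Remove the truncation and use $\mathbb Em_0\le1+(3V+v_0)/\tau^2$. ∎

### B.2 Convergence analysis

*Proof of Theorem 3.1.* Let $f_l$ be the Gaussian smoothing of $f$ with variance $\max\{l-l_0,0\}\sigma^2$. For a call with input $x$ and return value $x'$, consider

$$f_l(x')-f_l(x)\qquad\text{and}\qquad\|\nabla f(x')-\nabla f(x)\|^2 .$$

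Let $A_l$ and $D_l$ be the sums of their expectations over the $N/2^l$ calls at level $l$. They are finite by (3.3) and Lemma B.1.

**Step 1: level zero.** In a call at level zero, $g-\nabla f(x)$ is a sum of one estimation error at precision $1/w$ and $J$ errors at precision $\tau$. Lemma B.1 gives $\mathbb E\|g-\nabla f(x)\|_{\mathcal C}\le20$. Smoothness gives

$$f(x-v)-f(x)\le-\|\nabla f(x)\|_{\mathcal C}+2\|g-\nabla f(x)\|_{\mathcal C}+\tfrac12 .\tag{B.1}$$

There are no shifts at levels up to $l_0$, so these differences telescope:

$$A_{l_0}=A_0\le-N\,\mathbb E\|\nabla f(x_{\rm out})\|_{\mathcal C}+41N .\tag{B.2}$$

**Step 2: the case $K^2>N$.** Here $l_0=J$ and $A_J\ge-N$, so the first claim follows from (B.2). By (B.1), every iterate satisfies $\mathbb Ef(x)-\inf f\le42N$, and hence $\mathbb E\|\nabla f(x)\|^2\le84N$. Together with (3.3), this gives $S_l\le CN2^{-l}\min\{4^l,N\}$. The sum over $l$ is at most $CN^{3/2}$.

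From now on, $K^2\le N$.

**Step 3: one call at a level $l>l_0$.** By Lemma B.1,

$$s_i=p_i+\sigma u_i+e_i,\qquad p_1=0,\quad p_2=\lambda_l\delta_1,\quad\mathbb E\|e_i\|^2\le80\sigma^2,$$

where $u_i$ is standard Gaussian and independent of $(x_{i-1},p_i)$. Define

$$\phi_{i,j}(p)=f_j(x_i+p)-f_j(x_{i-1}+p).$$

This function is 2-smooth, and it is $2^{l-1}$-Lipschitz by (3.3). The $i$th recursive call contributes $\mathbb E\phi_{i,l-1}(s_i)$ to $A_{l-1}$.

The point $x_i$ depends on $u_i$, but Lemma A.1 is uniform over the set in (3.3). Therefore

$$\mathbb E\phi_{i,l-1}(s_i)\ge\mathbb E\phi_{i,l}(p_i)-2^{l-1}(9\sigma+2\sigma w).$$

By (2.1), $\|\nabla\phi_{2,l}(0)-\delta_2\|\le2\sigma\sqrt{Jd}$. Hence

$$\phi_{2,l}(p_2)\ge\phi_{2,l}(0)+\lambda_l\langle\delta_1,\delta_2\rangle-\lambda_l^2\|\delta_1\|^2-2\lambda_l\sigma\sqrt{Jd}\,\|\delta_1\| .$$

Note that $\phi_{1,l}(0)+\phi_{2,l}(0)=f_l(x_2)-f_l(x_0)$ and $2\langle\delta_1,\delta_2\rangle=\|\delta_1+\delta_2\|^2-\|\delta_1\|^2-\|\delta_2\|^2$. Put $\nu_l=\sigma\sqrt{dN/2^l}$. Summing over calls and applying Cauchy–Schwarz gives

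$$A_{l-1}-A_l\ge\frac{\lambda_l}2(D_l-S_l)-\lambda_l^2S_l-2\lambda_l\sqrt J\,\nu_l\sqrt{S_l}-11N\lambda .\tag{B.3}$$

**Step 4: comparing adjacent levels.** Let $\eta_l^2$ be the sum of $\mathbb E\|s_i\|^2$ over all shifts at level $l$. We have $\lambda_j\le1/K$ for all $j\ge1$. Minkowski's inequality gives

$$\eta_l\le\sqrt{S_l}/K+15\nu_l .\tag{B.4}$$

The gradient change in the $i$th recursive call differs from $\delta_i$ by at most $2\|s_i\|$. Thus

$$D_{l-1}\ge S_l-4\eta_l\sqrt{S_l}.\tag{B.5}$$

**Step 5: summing over levels.** All sums in this step run over $l_0<l\le J$. We have $\sum\lambda_lD_l\ge\sum\lambda_{l-1}D_{l-1}-\lambda_{l_0}D_{l_0}$ and $\lambda_{l-1}-\lambda_l=\lambda$. Also $D_{l_0}\le NK$ by (3.3). Combining (B.3)–(B.5),

$$A_{l_0}-A_J\ge\sum\Big[\frac\lambda2S_l-\frac3{K^2}S_l-\frac{32\sqrt J}K\nu_l\sqrt{S_l}\Big]-12N .$$

Since $K\ge24J$, we have $3/K^2\le\lambda/8$. The last term in the bracket has absolute value at most $\lambda S_l/8+2048J^2\nu_l^2/K$. Since $K^4\ge d/w^2$,

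$$\sigma^2d\le K^2/J^2,\qquad\sum\nu_l^2\le KN/J^2 .\tag{B.6}$$

Consequently $A_{l_0}-A_J\ge\frac\lambda4\sum S_l-CN$.

By (2.1) and (B.6), $-A_J\le T+J\sigma^2d/2\le2N$. With (B.2), we obtain

$$N\,\mathbb E\|\nabla f(x_{\rm out})\|_{\mathcal C}+\frac\lambda4\sum_{l>l_0}S_l\le CN .$$

Finally, (3.3) gives $\sum_{l\le l_0}S_l\le NK$. Both claims follow. ∎

### B.3 Complexity analysis

*Proof of Theorem 3.2.* The initial estimate has expected cost at most $Cw^2(N+B)$.

There are at most $4N$ further estimates, each with precision parameter at least $\tau$. For an estimate made in iteration $i$ of a call at level $l$, the quantities in Lemma B.1 satisfy

$$\|h\|^2+v_0\le2\|\delta_1\|^2+4\|s_i\|^2+\min\{4^l,4B\}.$$

We have $\sum_lN2^{-l}\min\{4^l,4B\}\le CN\sqrt B$. If there are shifts, then $K\le\sqrt N$, and (B.4) and (B.6) give $\sum\eta_l^2\le2\sum S_l+450KN$. By Theorem 3.1, the expected total cost is at most

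$$\bar Q=Cw^2B+CJ^2w^2N\big(\sqrt B+J\min\{K,\sqrt N\}\big).$$

Here $K\le48J(d/w^2)^{1/4}$, so $\bar Q$ has the stated order.

For general $L$ and $\varepsilon$, put $\varepsilon'=\varepsilon/(30C_0)$ and apply the method to $(L/\varepsilon'^2)F(\varepsilon'x/L,\xi)$. This changes $T$ and $B$ by constant factors. Stop after $Q=30\bar Q$ evaluations. By Markov's inequality, exceeding the budget and missing the accuracy each have probability at most $1/30$.

Now let $\mu>0$. The finite differences in (3.1) have total error at most $\mu\|u\|^2$. Each measurement includes Gaussian noise of standard deviation at least $\tau$. Given the past, it can therefore be coupled with its $\mu=0$ version so that the two differ with probability at most $\mu d/\tau$. With $\mu=\tau/(30Qd)$, the two runs agree except with probability $1/30$. ∎

## Appendix C. Proof of the lower bound

The notation in this appendix is independent of Appendix B.

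### C.1 The hard function

Let $G$ be a sufficiently large power of two, and let $M$ be a multiple of $G$ with $G\le M\le G^2$. Put

$$D=G^4,\quad k=\lceil24\ln D\rceil,\quad\beta=k^{-2},\quad\Theta=\lfloor G^2/k^{12}\rfloor,\quad Q=\lfloor M\Theta/4\rfloor .$$

Let $\mathcal A=\{1,2,4,\dots,G\}$. Then $|\mathcal A|+2\le k$.

**Random data.** Draw the following independently:

- a $D\times D$ matrix $A$ and a matrix $\Omega=[\omega_0,\dots,\omega_{D-1}]$ of the same size, both with $N(0,1/D)$ entries;
- vectors $v_{j,a}\in\{0,\pm1\}^D$ for $0\le j<D$ and $a\in\mathcal A\cup\{0\}$, uniform among those with $k$ nonzero entries;
- uniform unit vectors $\zeta_1,\dots,\zeta_M\in\mathbb R^k$.

Each $v_{j,a}$ has mean zero and covariance $(k/D)I$. Set

$$W=A+\sum_{j=0}^{D-1}\sum_{a\in\mathcal A}a^{-1}v_{j,a}\,\omega_j^\top .$$

The indices $0\le m<M$ are the *stages*. The other indices enter the function only through $W$.

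**Scalar functions.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1]$, lies in $(0,1)$ on $(1,2)$, and equals $1$ on $[2,\infty)$. Put $\psi(t)=\Gamma(|t|)$ and $\rho(t)=\int_0^t(1-\psi)$. Then $\rho$ is nondecreasing, equals $t$ on $[-1,1]$, and satisfies $|\rho(t)|\le\min\{|t|,2\}$.

**Variables.** The variables are $u=(y,z)\in\mathbb R^D\times\mathbb R^D$ and $x_1,\dots,x_M\in\mathbb R^k$. The total dimension is at most $3D$. Put

$$r_i=\sqrt{1+\|x_i\|^2},\qquad h_i=\langle\zeta_i,x_i\rangle-r_i/2,\qquad\Gamma_i=\Gamma(h_i/G),\qquad\Gamma_0=1 .$$

Increasing $h_i$ from $G$ to $2G$ will switch off all earlier stages and switch on stage $i$.

Let $a_i$ be the largest element of $\mathcal A$ dividing $i$. Define $\Psi_i$ by $\Psi_i(0)=0$ and

$$\Psi_i'(h)=\big[4\Gamma(2h)+k^5a_i\Gamma(2h/G)\big]\big[1-\Gamma(h/(2G))\big].$$

Thus $\Psi_i=0$ for $h\le0$. Also $\Psi_i'\ge4$ on $[1,2G]$ and $\Psi_i'\ge k^5a_i$ on $[G,2G]$.

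For each stage put

$$e_m=(1-\Gamma_m)^2+\sum_{i>m}\Gamma_i^2,\qquad\chi_m=1-\Gamma(16e_m),\qquad\tilde\chi_m=1-\Gamma(8e_m).$$

Stage $m$ is *live* at a point if $e_m<1/4$ and $\|u\|^2<2D$. For $m<m'$ we have $\sqrt{e_m}+\sqrt{e_{m'}}\ge1$, so at most one stage has $e_m<1/4$.

Next define

$$q(u)=\tfrac12\|u\|^2+\beta z^\top Wy,\qquad s_m(y)=\langle\omega_m,y\rangle+\rho\big(3k^2\langle v_{m,0},y\rangle/G\big).$$

The following *triggers* detect that large partial derivatives on a hidden support have been cancelled:

$$\alpha_{m,0}=\psi\big(6k^2\langle v_{m,0},y\rangle/G\big)+\prod_{j\in\operatorname{supp}v_{m,0}}\psi\big(k^{-2}[\nabla_yq]_j\big),$$

$$\alpha_{m,a}=\prod_{j\in\operatorname{supp}v_{m,a}}\psi\big(k^{-2}[\nabla_zq-\beta a^{-1}s_mv_{m,a}]_j\big)\qquad(a\in\mathcal A).$$

Write $\bar a=\max\{a,1\}$, and let $i(m,a)$ be the least multiple of $\bar a$ greater than $m$. Then $i(m,a)\le M$. With $\kappa(u)=1-\Gamma(\|u\|^2/D)$, the hard function is

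$$f=q+\sum_{i=1}^M\big[r_i-\Psi_i(h_i)\big]+\kappa\sum_{m=0}^{M-1}\Big[\chi_mG^2\rho(s_m/G)-4\tilde\chi_m\sum_{a\in\mathcal A\cup\{0\}}\alpha_{m,a}\,\rho(h_{i(m,a)})\Big].\tag{C.1}$$

Only a live stage contributes to the last term.

### C.2 Smoothness and stationary points

Let $\mathcal R$ be the event that the following hold:

- $\|A\|,\|\Omega\|\le3$;
- all entries of $\Omega$ are at most $1/G$ in absolute value;
- for each $a\in\mathcal A$, every row of $[v_{0,a},\dots,v_{D-1,a}]$ has at most $6k$ nonzero entries.

Standard Gaussian and binomial tail bounds [25] give $\mathbb P(\mathcal R^c)\le1/D$.

On $\mathcal R$, each of these sparse matrices has norm at most $\sqrt6k$, by its row and column sums. Hence $\|W\|\le18k\le1/(2\beta)$. This remains true after deleting any of the rank-one terms of $W$. In particular,

$$q\ge0,\qquad\tfrac12\|u\|\le\|\nabla q\|\le\tfrac32\|u\|.\tag{C.2}$$

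**Lemma C.1.** On $\mathcal R$, the function $f$ is $Ck^5$-smooth and $f(0)-\inf f\le Ck^6GM$.

*Proof.* We have $\|\nabla h_i\|\le3/2$ and $h_i\le r_i$. The Hessians of $r_i$ and $h_i$ have norm at most $1/r_i$. For $h\ge0$, we have $\Psi_i'(h)\le Ck^5\min\{a_i,h\}$ and $|\Psi_i''(h)|\le Ck^5$. So the middle sum in (C.1) has a block diagonal Hessian of norm at most $Ck^5$.

The gradient and Hessian of $\Gamma_i$ are bounded by $C/G$ and $C/G^2$, because $r_i\ge G$ wherever they are nonzero. Where $e_m\le1/4$, the same bounds hold for $e_m$: its gradient has norm at most $C\sqrt{e_m}/G$, and its Hessian is block diagonal. Also $\|\nabla s_m\|\le4$ and $\|\nabla^2s_m\|\le Ck^5/G^2$. This gives the following bounds, up to constants.

| Factor | Value | Gradient | Hessian |
|---|---|---|---|
| $\kappa,\ \chi_m,\ \tilde\chi_m$ | $1$ | $1/G$ | $1/G^2$ |
| $G^2\rho(s_m/G)$ | $G^2$ | $G$ | $1$ |
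| $\alpha_{m,a}$ | $1$ | $k^{-3/2}$ | $1$ |
| $\rho(h_i)$ | $1$ | $1$ | $1$ |

For the third row, the product $\prod_j\psi(R_j/k^2)$ has gradient at most $C\sqrt k/k^2$ in $R$, and its argument is $C$-Lipschitz in $u$. At most one stage contributes at any point, so the last term of (C.1) is $Ck$-smooth.

Finally, $f(0)=M$, $r_i\ge1$, $\Psi_i\le Ck^5a_iG$ and $\sum_ia_i\le kM$. The last term of (C.1) is at least $-CG^2\ge-CGM$. ∎

**Lemma C.2.** On $\mathcal R$, if $h_M\le0$ then $\|\nabla f\|_\infty>1/k$.

*Proof.* Suppose $h_M\le0$ and $\|\nabla f\|_\infty\le1/k$. By the table, $\|\nabla q\|\le\sqrt{2D}/k+CG<\sqrt D/2$. By (C.2), $\|u\|^2<D$, so $\kappa=1$ near the point.

**The gradient in $x_i$.** It has the form $\nabla_{x_i}f=x_i/r_i-p_i\nabla h_i$, with

$$p_i=\Psi_i'(h_i)+4\rho'(h_i)\sum_{(m,a):\,i(m,a)=i}\tilde\chi_m\alpha_{m,a}+\theta_i .$$

Here $\theta_i$ collects the derivatives of the $\chi_m$ and $\tilde\chi_m$. It vanishes unless $G<h_i<2G$. If some stage has $e_m<1/8$, then $|\theta_i|\le1+C\min\{|s_m|,2G\}$. Otherwise $|\theta_i|\le1$.

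We claim that no index $i$ can satisfy

$$p_i\ge4,\qquad\text{or}\qquad p_i\ge0\ \text{ and }\ h_i\le-1.\tag{C.3}$$

In the first case, $\|\nabla h_i\|\ge1/2$ gives $\|\nabla_{x_i}f\|\ge1$. In the second, $\|x_i\|\ge1/3$ and $\langle\nabla h_i,x_i\rangle=h_i+1/(2r_i)\le0$. Then $\|\nabla_{x_i}f\|\ge\|x_i\|/r_i>1/4$. Either way, some partial derivative exceeds $1/(4\sqrt k)>1/k$ in absolute value. This proves the claim.

**Some stage has $e_m<1/8$.** Suppose not, and let $i$ be the last index with $\Gamma_i>0$. Then $i<M$ and $(1-\Gamma_i)^2=e_i\ge1/8$. So $i\ge1$ and $G<h_i<2G$. This gives $p_i\ge k^5-1$, which is (C.3).

Fix the stage with $e_m<1/8$. It has $\tilde\chi_m=1$. Its triggers contribute at most $Ck^{-1/2}\le1/2$ to $\|\nabla_uf\|$. Hence $\|\nabla_zq\|_\infty\le1$.

**Some trigger is at least one.** We show that there is an $a$ with

$$\alpha_{m,a}\ge1,\qquad\min\{|s_m|,2G\}\le6k^4\bar a .\tag{C.4}$$

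If $|s_m|\ge3k^4$, take the largest $a\in\mathcal A$ with $|s_m|\ge3k^4a$. On the support of $v_{m,a}$, the entries of $\nabla_zq-\beta a^{-1}s_mv_{m,a}$ have absolute value at least $3k^2-1$. So (C.4) holds.

If $|s_m|<3k^4$, then no $h_i$ lies in $(G,2G)$, since that would give $p_i\ge k^5-Ck^4\ge4$. Therefore $e_m=0$ and $\chi_m=1$. If $3k^2|\langle v_{m,0},y\rangle|\ge G$, the first term of $\alpha_{m,0}$ equals one. Otherwise the gradient of $G^2\rho(s_m/G)$ is $G\omega_m+3k^2v_{m,0}$. Since $\|G\omega_m\|_\infty\le1$, we get $|[\nabla_yq]_j|\ge3k^2-2$ on the support of $v_{m,0}$. The second term of $\alpha_{m,0}$ then equals one. In both cases (C.4) holds with $a=0$.

**The contradiction.** Take $i=i(m,a)$, so that $a_i\ge\bar a$. Since $i>m$ and $e_m<1/8$, we have $h_i<2G$.

- If $h_i\le-1$, then $p_i\ge0$.
- If $|h_i|\le1$, the trigger gives $p_i\ge4$.
- If $1\le h_i\le G$, then $p_i\ge\Psi_i'(h_i)\ge4$.
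- If $G<h_i<2G$, then $p_i\ge k^5a_i-Ck^4\bar a\ge4$.

Each case gives (C.3). ∎

### C.3 The cost of activating a trigger

Fix a deterministic algorithm with $Q$ queries, the last of which is its output. Probabilities refer to the random data, without conditioning on $\mathcal R$.

A *group* is a pair $(I,a)$ with $a\in\mathcal A\cup\{0\}$ and $I=\{i-\bar a,\dots,i-1\}$, where $i\le M$ is a positive multiple of $\bar a$. We say that it *points to* $i$. It *fires* at a query if some $m\in I$ is live there and $\alpha_{m,a}\ne0$.

Let $\tau_I$ be the first time that a stage in $I$ is live. The group is *bad* if it fires at a time $t\le Q$ with $t<\tau_I+|I|\Theta$.

**Lemma C.3.** Each group is bad with probability at most $Ck^{-3}$.

We use the following observation twice. If $R\in\mathbb R^D$ and $\|R\|^2\le5D$, then at most half of its entries exceed $k^2-1$ in absolute value. An independent uniform support of size $k$ consists only of such entries with probability at most $2^{-k}$.

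*Proof for $a=0$.* Let $I=\{m\}$ and $v=v_{m,0}$. Modify the oracle by deleting $\alpha_{m,0}$ and replacing $s_m$ with $\langle\omega_m+s,y\rangle$, where $s=3k^2v/G$. The queries are unchanged up to and including the first firing. Stop the run after time $\min\{Q,\tau_I+\Theta-1\}$.

Condition on $W$, on all $\omega_j$ with $j\ne m$, on all $\zeta_i$, and on all sparse vectors except $v$. About $\omega_m$, this reveals only $A+b\omega_m^\top$, where $b=\sum_{a'\in\mathcal A}v_{m,a'}/a'$. So $\omega_m$ is conditionally Gaussian with covariance $\varsigma^2I$, where

$$\varsigma^{-2}=D(1+\|b\|^2)\le5kD .$$

It remains independent of $v$.

The modified run makes at most $\Theta$ linear measurements of $\omega_m+s$. Compare it with the run on $\omega_m$, whose queries are independent of $v$. In that run,

$$\mathbb E\|\Pi s\|^2\le\frac{9k^4}{G^2}\cdot\frac{k\Theta}D\le\frac9{k^7D}.$$

By Lemma A.2, averaged over $v$, the two joint laws of $v$ and the queries are within $Ck^{-3}$ in total variation.

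In the comparison run, a live query has $\|y\|^2\le2D$, so $\mathbb E\langle v,y\rangle^2\le2k$. The first term of $\alpha_{m,0}$ is therefore nonzero with probability at most $72k^5/G^2$. If $\|W\|\le18k$, then $\|\nabla_yq\|^2\le5D$, and the second term is nonzero with probability at most $2^{-k}$. A union bound over $\Theta$ queries, together with $\mathbb P(\mathcal R^c)\le1/D$, proves the claim. ∎

*Proof for $a\ge1$.* Modify the oracle by deleting $\alpha_{m,a}$ for all $m\in I$. Again the queries are unchanged up to and including the first firing. Stop after time $\min\{Q,\tau_I+a\Theta-1\}$.

The modified run uses the vectors $v_{m,a}$, $m\in I$, only through $W$. Given the other sparse vectors and the $\zeta_i$, each answer is determined by at most $k^2$ linear measurements:

- the value $z^\top Wy$;
- the entries of $Wy$ or $W^\top z$ on the supports of the remaining triggers of the live stage;
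- the value $\langle\omega_m,y\rangle$ for the live stage $m$.

Orthonormalize the measurements of $W$ in the Frobenius inner product, in order, obtaining $V_1,V_2,\dots$. Define

$$\mathcal E=a^{-2}\sum_n\sum_{m\in I}\|V_n\omega_m\|^2 .$$

**Step 1: $\mathbb E\,\mathcal E\le Ck^{-10}$.** Let $t_0=\min\{\tau_I-1,Q\}$ and $\mathcal J=I\cup\{M,\dots,D-1\}$. Then $|\mathcal J|\ge D/2$.

Permute the tuples $(\omega_j,(v_{j,a'})_{a'})$ over $j\in\mathcal J$. This preserves the law of the data. It also leaves unchanged $W$, the time $t_0$, and the run through $t_0$. Hence the measurements through $t_0$ contribute to $\mathbb E\,\mathcal E$ at most

$$a^{-2}\,\frac{2a}D\,\mathbb E\sum_n\|V_n\Omega\|_F^2\le\frac{2k^2Q}D\,\mathbb E\|\Omega\|^2\le Ck^{-10}.$$

For the later measurements, let $\mathcal F_t$ be generated by all sparse vectors, all $\zeta_i$, and the measurements through time $t$. The next query is determined by $\mathcal F_t$, so $t_0$ is a stopping time. Given the sparse vectors, all measurements are linear in the isotropic Gaussian vector $(A,\Omega)$.

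Put $\bar\omega_{j,t}=\mathbb E[\omega_j\mid\mathcal F_t]$. Part 1 of Lemma A.2 gives $\sum_j\mathbb E\|\bar\omega_{j,t_0}\|^2\le k^2Q/D\le1$. By the permutation symmetry, the indices in $I$ contribute at most $2a/D$. The bound on martingale increments then gives, for $0\le t\le a\Theta$,

$$\sum_{m\in I}\mathbb E\|\bar\omega_{m,t_0+t}\|^2\le(2a+k^2a\Theta)/D .$$

Each $V_n$ is determined before its query is answered and has Frobenius norm one. The conditional covariance of $\omega_m$ is at most $1/D$ times the identity. So each later measurement satisfies

$$\mathbb E\sum_{m\in I}\|V_n\omega_m\|^2\le(3a+k^2a\Theta)/D,$$

where a measurement that is not made counts as zero. There are at most $k^2a\Theta$ later measurements. They contribute at most $Ck^4\Theta^2/D\le Ck^{-20}$ to $\mathbb E\,\mathcal E$.

**Step 2: removing the hidden vectors.** Let $\mathcal P$ be the modified run, halted before any query that would make $\mathcal E$ exceed $k^{-7}$. By Step 1, this halt occurs with probability at most $Ck^{-3}$. It remains to bound the probability that the group fires at a query of $\mathcal P$.

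Condition on all data except $A$ and $\mathbf v=(v_{m,a})_{m\in I}$. Write

$$W=W_0+S,\qquad S=a^{-1}\sum_{m\in I}v_{m,a}\omega_m^\top .$$

Then $W_0$ is an isotropic Gaussian matrix, with a fixed mean, independent of $\mathbf v$. The procedure $\mathcal P$ makes adaptive linear measurements of its input matrix and does not otherwise use $\mathbf v$.

Run $\mathcal P$ on $W_0$, and let $\Pi$ project onto its measurements. Since $\Pi$ is independent of $\mathbf v$,

$$\mathbb E\|\Pi S\|_F^2=\frac kD\,\mathbb E\,\mathcal E\le\frac1{k^6D},\tag{C.5}$$

where $\mathcal E$ now refers to this halted run.

Put $W'=W_0+S-\Pi S$. By part 2 of Lemma A.2, the laws of $(\mathbf v,W)$ and $(\mathbf v,W')$ are within $k^{-3}$ in total variation. So we may compute the firing probability with $W'$ in place of $W$. On $W'$, the procedure makes the same queries as on $W_0$, and these are independent of $\mathbf v$.

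Outside an event of probability at most $k^{-6}+(ak)^2/D+1/D\le Ck^{-6}$, three facts hold:

- $\|\Pi S\|_F\le D^{-1/2}$, by (C.5);
- the supports of the vectors in $\mathbf v$ are disjoint;
- $\|W_0\|\le18k$.

Suppose they hold and $m\in I$ is live. On the support of $v_{m,a}$, the vector tested by $\alpha_{m,a}$ equals

$$z+\beta W_0y-\beta(\Pi S)y-\beta a^{-1}\big(s_m-\langle\omega_m,y\rangle\big)v_{m,a}.$$

The last two terms together have entries of size at most $\beta(\sqrt2+2)\le1$. Firing therefore requires $|[z+\beta W_0y]_j|>k^2-1$ on the entire support.

The vector $z+\beta W_0y$ and the live stage are independent of $\mathbf v$. When $\|W_0\|\le18k$, this vector has squared norm at most $5D$. A union bound over the queries gives probability at most $Q2^{-k}$. Adding the errors proves the lemma. ∎

### C.4 Complexity analysis

*Proof of Theorem 3.3.*

**The directions $\zeta_i$ stay hidden.** Let $f^{(i)}$ be (C.1) with $\Psi_i(h_i)$, $\Gamma_i$ and $\rho(h_i)$ replaced by zero. It does not depend on $\zeta_i$. It agrees with $f$ at any point where $h_i\le0$ and no group pointing to $i$ fires.

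Run the algorithm on $f^{(i)}$. By the spherical cap bound, each query has $h_i>0$ with probability at most $e^{-k/8}$. If none does, the runs on $f$ and $f^{(i)}$ make the same queries up to and including the first firing of a group pointing to $i$. So, with probability at least $1-MQe^{-k/8}$, the following holds for all $i$ and $t$:

$$h_i>0\text{ at time }t\ \Longrightarrow\ \text{a group pointing to }i\text{ fired before time }t.\tag{C.6}$$

**Progress is slow.** Let $b_i$ be the sum of $|I|$ over bad groups pointing to indices at most $i$, with $b_0=0$. The sum of $|I|$ over all groups is at most $kM$. By Lemma C.3 and Markov's inequality, $b_M\le M/2$ with probability at least $1-C/k^2$.

Assume (C.6). We show by induction on $i$ that $h_i>0$ at time $t$ implies $t\ge\Theta(i-b_i)$.

Take a group $(I,a)$ given by (C.6), and let $m\in I$ be the stage that is live at time $\tau_I$. Either $m=0$, or $h_m>0$ at that time. In both cases $\tau_I\ge\Theta(m-b_m)$. Also $m\ge i-|I|$.

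- If the group is not bad, then $t\ge\tau_I+|I|\Theta\ge\Theta(i-b_i)$.
- If it is bad, then $b_i\ge b_m+|I|$, so $t\ge\tau_I\ge\Theta(i-b_i)$.

This completes the induction.

Thus, with probability tending to one as $G\to\infty$, reaching $h_M>0$ takes at least $M\Theta/2>Q$ queries. On $\mathcal R$, Lemma C.2 then shows that the output has $\|\nabla f\|_\infty>1/k$.

These bounds are uniform over deterministic algorithms. Averaging over the random seed, every randomized algorithm with fewer than $Q$ evaluations fails with probability above $1/2$ on some fixed function satisfying $\mathcal R$.

**Choice of parameters.** By Lemma C.1, these functions have $L\Delta/\varepsilon^2\le Ck^{13}GM$ at accuracy $\varepsilon=1/k$. Rescaling the argument and the value, and adding unused coordinates, gives admissible instances whenever $3G^4\le d$ and $Ck^{13}GM\le T$.

Put $T'=T/(C\log^{13}(2d))$ with $C$ large. Let $G$ be the largest power of two with $3G^4\le d$ and $G^2\le T'$. Let $M$ be the largest multiple of $G$ not exceeding $\min\{G^2,T'/G\}$. Then

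$$Q\ge\frac{c\min\{G^4,GT'\}}{k^{12}}\ge\frac{c\min\{d,\ d^{1/4}T,\ T^{3/2}\}}{\log^{32}(2d)} .$$

If no sufficiently large $G$ exists, then $d$ or $T'$ is bounded by an absolute constant. The bound in the theorem is then at most one for small enough $c$, and there is nothing to prove. ∎
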